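# Quantum reverse annealing with a constant gap outperforms all classical algorithms in a family of black-box mean-field models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adiabatic reverse annealing (ARA) uses an initial guess to steer around the phase transitions that obstruct quantum annealing. Baldwin found that a thermal analogue, simulated reverse annealing (SRA), does at least as well in $p$-spin models, and asked whether ARA ever succeeds where SRA fails. We show that it does, and that in the black-box setting it can succeed where every efficient classical algorithm fails. We construct cost functions on $N$ spins, with bounded local fields, for which the ARA gap exceeds a constant on half of the phase diagram, while every SRA path crosses a discontinuous transition. ARA lowers the energy of the guess by an extensive amount in time $O(N^2)$. A classical algorithm that evaluates the cost function $\exp(N^\kappa)$ times, for a small constant $\kappa>0$, almost never lowers it at all. The proof converts any conventional anneal with polynomially bounded costs and an inverse-polynomial gap into one with a constant gap and bounded fields, and applies this to a query separation of Zheng. The cost functions depend only on the magnetizations of a growing number of blocks. They are engineered and are not few-body.

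## I. Introduction

Quantum annealing searches for the ground state of a classical cost function $H_0$ on $N$ Ising spins by slowly removing a transverse field [1]. Its runtime is governed by the smallest spectral gap along the way, and that gap typically closes at phase transitions. Adiabatic reverse annealing (ARA) tries to go around the transitions with the help of a guess $a\in\{\pm1\}^N$, the "marked state" [2, 3]. Its Hamiltonian is

$$
H(s,\lambda)=sH_0-A\sum_j\hat\sigma^x_j-B\sum_j a_j\hat\sigma^z_j,\qquad A=(1-s)\lambda,\quad B=(1-s)(1-\lambda). \tag{1}
$$

The protocol follows a path from $s=\lambda=0$ to $s=1$. The edge $\lambda=1$ is conventional annealing.

Baldwin [4] argued that ARA works because fluctuations merge the wells of the free energy landscape, and that these fluctuations need not be quantum. He introduced simulated reverse annealing (SRA), a Monte Carlo simulation of the diagonal part of Eq. (1) at temperature $A$. In the $p$-spin models that he scanned, SRA avoided transitions whenever ARA did. He left open whether any problem has ARA succeed and SRA fail.

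Behind this lies a broader question: can an anneal that meets no phase transition do anything that is classically hard? There are reasons for doubt. On low-dimensional lattices, local observables along a constant-gap path can be computed classically [5]. Quantum annealing beats simulated annealing on thin spikes [6], but so does path-integral Monte Carlo [7].

Advantages over *all* classical algorithms are known in the black-box setting, where an algorithm learns about the problem only through queries. Hastings [8] and Gilyén, Hastings and Vazirani [9] proved them for sparse Hamiltonians with no sign problem. Leng, Wu, Wu and Zheng [10] transferred the result to diagonal cost functions, and Zheng [11] to the conventional annealing path. In Refs. [10, 11], however, the gap is only guaranteed to be inverse polynomial, as at a continuous transition. Rescaling the Hamiltonian opens the gap only by making the fields polynomially large. The classical lower bounds also concern exact or inverse-polynomially accurate minimization, rather than the energy density.

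Here we answer both questions.

**Theorem.** *There are constants $\Delta,L,\epsilon,\kappa>0$ with the following property. Fix $x\in(0,1/10)$. For every sufficiently large $N$ and every marked state $a$, there is a probability distribution over cost functions $H_0$ such that (a)–(c) hold for every $H_0$ in its support, and (d) holds for a random draw.*

*(a) Flipping one spin changes $H_0$ by at most $L$, and $|H_0|\le LN$. The ground state is unique, differs from $a$ in $\lfloor xN\rfloor$ spins, and lies $2\epsilon\lfloor xN\rfloor$ below it in energy.*

*(b) The gap of $H(s,\lambda)$, in the full Hilbert space, is at least $\Delta$ for all $0\le s\le\lambda\le1$.*

*(c) In the $N\to\infty$ phase diagram of SRA, every continuous path from $s=0$ to $s=1$ in the unit square crosses a discontinuous transition.*

*(d) A randomized classical algorithm that knows $a$ and evaluates $H_0$ at most $\exp(N^\kappa)$ times outputs a configuration of lower energy than $a$ with probability at most $\exp(-N^\kappa)$.*

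By (a), (b) and the adiabatic theorem [12], ARA finds the exact ground state with probability $0.99$ in time $O(N^2)$ along any fixed smooth path in the triangle $\lambda\ge s$. One such path is $(s,\lambda)=(u^2,u)$, the curve used in Ref. [4]. Part (c) says that SRA fails by the criterion of Ref. [4]. Part (d) covers SRA with any schedule, path-integral Monte Carlo, and every other method that accesses $H_0$ through its values.

The triangle also contains the edge $\lambda=1$. The theorem therefore strengthens the separation of Ref. [11] to a constant gap, bounded local fields and an extensive energy difference.

We use the main theorem of Ref. [11] as an input, and we borrow three ideas. Reading the annealing parameter from the magnetization of many free spins is the clock of Ref. [11]. Encoding a qubit in a double well follows Refs. [10, 13], which work in continuous space. Hiding a planted pattern by flattening the cost function at typical overlaps is a standard device in query lower bounds [14]. The new steps are to amplify the gap without enlarging the fields, and to let a small register trigger an extensive rearrangement while the gap stays open.

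Sec. II defines the cost functions, and Sec. III bounds the gap. Sec. IV treats SRA and general classical algorithms, and Sec. V discusses the limitations. Two appendices contain the supporting estimates.

## II. Models

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, while $c_\epsilon$ and $C_\epsilon$ may depend on $\epsilon$. Terms written $o(1)$ vanish as $N\to\infty$ at fixed $\epsilon$, uniformly in everything else. We identify functions of the spins with diagonal operators.

### A. The hard input

Call $f:\{\pm1\}^M\to\mathbb R$ *$P$-gapped* if $M\le P$, $|f|\le P$, and $-(1-u)\sum_i\hat\sigma_i^x+uf$ has gap at least $1/P$ for all $u\in[0,1]$. Such an $f$ has a unique minimizer $z^*$.

**Input** (Zheng [11], Theorem 3.14). *There are a polynomial $p$ and a constant $\kappa_0>0$ such that, for all large $M$, some distribution over $p(M)$-gapped functions on $M$ spins has the following property. Every classical algorithm making at most $\exp(M^{\kappa_0})$ queries to $f$ outputs $z^*$ with probability at most $\exp(-M^{\kappa_0})$.*

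### B. The work register

We replace each spin of $f$ by a block of $\nu$ spins. In a unit transverse field, confining the total magnetization of a block to a window of width $\ell$ costs a kinetic energy of order $\nu/\ell^2$. The confining potential needs a slope of only $\nu/\ell^3$. For $\nu^{1/3}\ll\ell\ll\nu^{1/2}$, small local fields thus produce large level spacings. Appendix B turns this into the following statement.

**Lemma** (gap amplification). *Let $P$ be a large integer, let $f$ be $P$-gapped, and set $\nu=2P^{400}+1$. For a configuration $w$ of $M$ blocks of $\nu$ spins, let $z(w)\in\{\pm1\}^M$ list the signs of the block magnetizations. There are functions $U_\tau(w)$, for $\tau\in[0,1]$, and $\chi(w)\in[0,1]$, depending only on the block magnetizations, with the following properties. Write $K_\tau=-\sum_j\hat\sigma_j^x+U_\tau$, and let $E_\tau$ be its ground-state energy.*

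*(i) $U_0=0$ and $|U_\tau-U_{\tau'}|\le M\nu|\tau-\tau'|$. One spin flip changes $U_\tau$ by at most $1$ and $\chi$ by at most $P^{-2}$.*

*(ii) The gap of $K_\tau$ is at least $c$ for all $\tau$.*

*(iii) As operators, $1-\chi\le CP^{-3}(K_1-E_1+1)$.*

*(iv) $U_\tau(w)$ depends on $f$ only through $f(z(w))$, and $\chi(w)=0$ unless $z(w)=z^*$.*

### C. The cost function

Relabel the spins so that $a_j=1$ for all $j$, and set $n=2\lfloor xN\rfloor$. Let $P$ be the largest integer with $\nu^3\le n$, and let $M$ be the largest integer with $p(M)\le P$. Both are at least $N^c$ for large $N$. Draw $f$ from the distribution of Sec. II A. Since $x<1/10$ and $M\nu=o(n)$, we can divide the spins as follows:

- Four *meters* have $n$ spins each, with magnetizations per spin $m_1,\dots,m_4$.
- A *pattern block* has $n$ spins and overlap $q=n^{-1}\sum_j\xi_j\sigma_j$. The pattern $\xi\in\{\pm1\}^n$ is uniformly random subject to $\sum_j\xi_j=0$, and independent of $f$.
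- The *work register* $w$ has $M\nu$ spins.
- The remaining spins are *spectators*.

Write $m=(m_1,m_2,m_3,m_4,q)$ and $d=m_2-m_1$. Set

$$
(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(\epsilon/10,1,1,2),\quad q_1=10^{-8},\quad c_0=10^{-4},\quad q_0=\sqrt{P/n},\quad \theta_0=Pq_0 .
$$

Both $q_0$ and $\theta_0$ are $o(1)$, and $nq_0\theta_0=P^2$. The small constant $\epsilon$ is chosen in Sec. III A.

Fix four cutoff functions with values in $[0,1]$:

- $\theta(d)$ is smooth and nondecreasing. It vanishes exactly for $d\le0.3$ and equals $1$ for $d\ge0.5$.
- $\zeta(q)$ is smooth. It equals $1$ for $|q|\le q_1$ and vanishes for $|q|\ge2q_1$.
- $\eta(d)$ is Lipschitz. It equals $1$ on $[0.15,0.45]$ and vanishes outside $(0.1,0.5)$.
- $\tau(d)$ is Lipschitz. It equals $1$ on $[0.25,0.35]$ and vanishes outside $(0.15,0.45)$.

Let $\rho(q)$ be the odd function that equals $q$ on $[0,q_0]$ and $(2q_0-q)_+$ for $q\ge q_0$.

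Meters 3 and 4 report the position in the phase diagram. Let $r_k$ be $m_k/\sqrt{1-m_k^2}$ clipped to the interval $[0,2/c_0]$. Define the bounded Lipschitz functions $\Gamma=1/\max\{r_4-r_3,c_0\}$ and $\Gamma'=r_3\Gamma$. A free spin in transverse field $A$ and longitudinal field $h$ has ground-state magnetization $\mu(h)=h/\sqrt{A^2+h^2}$. Hence

$$
\Gamma=\frac As,\quad \Gamma'=\frac{B+s}{s}\qquad\text{if }A,s\ge c_0\text{ and }m_k=\mu(B+s\alpha_k)\text{ for }k=3,4. \tag{2}
$$

The cost function is

$$
H_0=-n\Big[\sum_{k=1}^4\alpha_km_k+\epsilon g(m)-W(m)\Big]-\sum_{j\in\text{work, spectators}}\sigma_j+V_{\rm work}+V_{\rm hide}, \tag{3}
$$

where

$$
\begin{aligned}
g(m)&=q\,\big[1-(1-\theta(d))\zeta(q)\big],\\
V_{\rm work}&=\zeta(q)\Big[\eta(d)\,\Gamma'\sum_{j\in\rm work}\sigma_j+\Gamma\,U_{\tau(d)}(w)\Big],\\
V_{\rm hide}&=\epsilon n\,\rho(q)\,\big(\theta(d)-\theta_0\chi(w)\big)_+ .
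\end{aligned}\tag{4}
$$

The "wall" $W$ is a smooth function with values in $[0,1]$, constructed in Sec. IV A. It does not depend on $N$, $x$, $f$ or $\xi$. It vanishes for $|q-1/2|\ge1/4$, and also on a neighborhood of a compact set $\mathcal M_{\rm qu}$ that Sec. III defines without reference to $W$.

The terms have the following roles. As $d$ grows during the anneal, $g$ applies a field along $\xi$. The field stays on once $q$ exceeds $2q_1$, so the meters can return to their marked values. The term $V_{\rm hide}$ cancels this field on the plateau $|q|\le q_0$, where classical queries almost always land. The term $V_{\rm work}$ drives the work register to $z^*$ just before the field appears, and later drives it back. While the register holds $z^*$, the cancellation is lifted for $\theta\le\theta_0$, which lets the quantum state slide off the plateau.

The local fields are bounded. Flipping a meter or pattern spin changes $m$ by $2/n$, and $H_0/n$ is Lipschitz in $m$ with a constant independent of $N$. Flipping a work spin changes $H_0$ by at most $2+2\Gamma'+\Gamma+\epsilon$, by part (i) of the Lemma and $nq_0\theta_0=P^2$. Flipping a spectator changes it by $2$. Since $|H_0(a)|\le 2N$, this proves the first sentence of (a).

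## III. Spectral gap

Fix $0\le s\le\lambda\le1$. We compare $H(s,\lambda)$ with a reference Hamiltonian

$$
H_{\rm ref}=-\sum_{j\notin\rm work}\big(A\hat\sigma_j^x+h_j\hat\sigma_j^z\big)+H_{\rm work},
$$

where $H_{\rm work}$ acts on the work register alone. Let $E_{\rm ref}$ be its ground-state energy, and let the constant $\Delta_0$ be a lower bound on its gap. Let $\bar m$ be the ground-state expectation of $m$, with corresponding values $\bar q$ and $\bar d$. Put $\delta=m-\bar m$ and $G=H_{\rm ref}-E_{\rm ref}+\Delta_0$. Appendix A shows that

$$
n|\delta|^2\le 20\,G/\Delta_0 . \tag{5}
$$

We choose the reference separately for $s\le3/4$ and $s\ge3/4$. In each of these closed regions $\bar m$ is continuous in $(s,\lambda)$. The set of all its values is therefore compact, and this is the set $\mathcal M_{\rm qu}$.

In both regions we write $H(s,\lambda)=H_{\rm ref}+R+snW$, up to an additive constant, with $R$ diagonal. It suffices to prove

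$$
|R|\le G/10 . \tag{6}
$$

Indeed, since $W\ge0$, the min-max principle then puts the second eigenvalue of $H$ at or above $E_{\rm ref}+0.8\Delta_0$. The reference ground state, used as a trial state, puts the first at or below $E_{\rm ref}+0.1\Delta_0+n\langle W\rangle$. Because $W$ vanishes near $\mathcal M_{\rm qu}$, Hoeffding's inequality [15] gives $\langle W\rangle\le Ce^{-c_\epsilon n}$. The gap is therefore at least $\Delta_0/2$ for large $N$.

### A. The region $s\le3/4$

Here $A+B\ge1/4$. Give the meters, and the pattern spins with $\xi_j=\pm1$, the self-consistent fields

$$
h_k=B+s\alpha_k+s\epsilon\,\partial_kg(\bar m),\qquad h_\pm=B\pm s\epsilon\,\partial_qg(\bar m),
$$

$$
\bar m_k=\mu(h_k),\qquad \bar q=\tfrac12\big[\mu(h_+)-\mu(h_-)\big].
$$

Spectators have field $B+s$. For any trial value of $\bar m$, all these fields are at least $B-C\epsilon$. For small $\epsilon$, every $h\ge B-C\epsilon$ satisfies $\sqrt{A^2+h^2}\ge1/8$, and so

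$$
\mu'(h)=A^2(A^2+h^2)^{-3/2}\le\min\{8,\,64A\}.
$$

The self-consistency map on $[-1,1]^5$ is thus a contraction for small $\epsilon$, and its fixed point is continuous in $(s,\lambda)$. The fixed point has three properties.

1. We have $|\bar q|\le C\epsilon<q_1$. Hence $\zeta=1$ near $\bar q$, and $\partial_qg(\bar m)=\bar\theta\equiv\theta(\bar d)$.
2. Since $|h_2-h_1|\le2s$, we have $\bar d\le128\,sA$. Hence $\bar d\ge0.1$ implies $s,A\ge c_0$.
3. If $\bar\theta>0$, property 2 applies and $\mu'\ge c$ on $[h_-,h_+]$. Hence $\bar q\ge c\,\epsilon\,\bar\theta$.

Define $H_{\rm work}$ by evaluating $V_{\rm work}$ at $m=\bar m$ and adding the single-spin terms of the work register. By properties 1 and 2 and Eq. (2),

$$
H_{\rm work}=-A\sum_j\hat\sigma^x_j-(1-\eta(\bar d))(B+s)\sum_j\hat\sigma_j^z+A\,U_{\tau(\bar d)} .
$$

If $\eta(\bar d)=0$, these are free spins with gap at least $\sqrt2$, since $A+B+s=1$. Otherwise $A\ge c_0$. Then either $\tau(\bar d)=0$ and the spins are free with gap at least $2c_0$, or $\eta(\bar d)=1$ and $H_{\rm work}=AK_{\tau(\bar d)}$. By part (ii) of the Lemma, we may take $\Delta_0$ to be an absolute constant.

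The remainder is

$$
R=-s\epsilon n\big[g(m)-g(\bar m)-\nabla g(\bar m)\cdot\delta\big]+s\big[V_{\rm work}(m)-V_{\rm work}(\bar m)\big]+sV_{\rm hide}.
$$

The first term has magnitude at most $C\epsilon n|\delta|^2$. We now fix $\epsilon$ small enough that the preceding statements hold and that, by Eq. (5), this is at most $G/20$. The second term has magnitude at most

$$
CM\nu|\delta|\le \frac{CM\nu}{\sqrt n}\big(n|\delta|^2+1\big)\le o(1)\,G,
$$

because $n\ge\nu^3$.

It remains to show that $|V_{\rm hide}|\le o(1)\,G$. We use $|\rho|\le q_0$ and $\theta(d)\le\bar\theta+C|\delta|$, and distinguish three cases.

*Before the field appears: $\bar d\le0.25$.* Here $\theta(d)\neq0$ requires $|\delta|\ge c$. Therefore $|V_{\rm hide}|\le Cq_0\,n|\delta|^2$.

*After the state has left the plateau: $\bar\theta\ge\theta_0/2$.* Property 3 gives $\bar q\ge c_\epsilon\bar\theta\ge4q_0$ for large $P$. On the support of $\rho$ we then have $|\delta|\ge\bar q/2\ge c_\epsilon\bar\theta$. Therefore

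$$
|V_{\rm hide}|\le C_\epsilon\,nq_0|\delta|\le C_\epsilon\frac{q_0}{\bar\theta}\,n|\delta|^2\le\frac{C_\epsilon}{P}\,n|\delta|^2
$$

on that support, and $V_{\rm hide}$ vanishes elsewhere.

*In between: $\bar d>0.25$ and $\bar\theta<\theta_0/2$.* Since $\theta_0=o(1)$ and $\theta(0.35)>0$, we have $\bar d<0.35$. Thus $H_{\rm work}=AK_1$ with $A\ge c_0$. Using $(y-y_0)_+\le y^2/4y_0$ for $y_0>0$,

$$
\big(\theta(d)-\theta_0\chi\big)_+\le\big(C|\delta|-\theta_0/2\big)_++\theta_0(1-\chi)\le\frac{C|\delta|^2}{\theta_0}+\theta_0(1-\chi).
$$

Multiplying by $nq_0$ and applying part (iii) of the Lemma gives

$$
|V_{\rm hide}|\le\frac CP\,n|\delta|^2+P^2(1-\chi)\le\frac CP\,G .
$$

By Eq. (5), the bound is $o(1)\,G$ in all three cases. This proves Eq. (6).

### B. The region $s\ge3/4$

Here $A\le1/4$, and $\lambda\ge3/4$ gives $B\le A/3$. Obtain the reference from Eq. (3) by replacing $g$ with $q$ and dropping $W$, $V_{\rm work}$ and $V_{\rm hide}$. All spins are then free, with longitudinal fields $B+s\alpha_k$, $B\pm s\epsilon$ or $B+s$. Since $2s\alpha_1\ge\epsilon/10$ and $A+|B-s\epsilon|\ge s\epsilon$, we may take $\Delta_0=\epsilon/10$. The remainder is

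$$
R=s\epsilon n\,q\,(1-\theta(d))\zeta(q)+sV_{\rm work}+sV_{\rm hide}.
$$

Its first two terms have total magnitude at most $3q_1\epsilon n$ for large $N$. They vanish outside $\Omega=\{d\le1/2,\ |q|\le2q_1\}$, and $\bar m$ stays away from this set:

- If $A\ge\epsilon$, then $h_1/A\le1/3+1/10$ and $h_2/A\ge3$. So $\bar m_1<0.4$, $\bar m_2>0.94$ and $\bar d>0.54$.
- If $A\le\epsilon$, then $s\epsilon\pm B$ is positive and at least $5A/12$. So $\bar q\ge5/13$.

Thus $|\delta|\ge1/40$ on $\Omega$. By Eq. (5), the first two terms are bounded by $4800\,q_1\epsilon\,n|\delta|^2\le G/100$.

For the third term, we claim that $\bar q\ge\epsilon/2$. This is clear when $A\le\epsilon$. When $A\ge\epsilon$, we have $|h_\pm|\le4A/3$. So $\mu'\ge1/(5A)\ge4/5$ on $[h_-,h_+]$, and $\bar q\ge4s\epsilon/5\ge\epsilon/2$. It follows that $|\delta|\ge\epsilon/4$ on the support of $\rho$, and $|V_{\rm hide}|\le C_\epsilon q_0\,n|\delta|^2\le o(1)\,G$.

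This proves Eq. (6), and with it part (b). The same estimates give $\langle G\rangle=O(1)$ in the true ground state. By Eq. (5), its order parameters converge to $\bar m(s,\lambda)$, and so vary continuously across the triangle.

Finally, set $s=1$. The reference ground state $\sigma^*$ has the pattern block equal to $\xi$ and all other spins up. Both $R$ and $W$ vanish at $\sigma^*$, and Eq. (6) puts every other configuration at least $0.8\Delta_0$ higher. So $\sigma^*$ is the unique ground state of $H_0$. It differs from $a$ in $n/2$ spins. Since $q=d=0$ at $a$, we have $H_0(a)-H_0(\sigma^*)=\epsilon n$. This completes part (a).

## IV. Classical algorithms

### A. Thermodynamics of simulated reverse annealing

The spectators decouple, the work register has $o(n)$ spins, and $V_{\rm work}$ and $V_{\rm hide}$ are uniformly $o(n)$. None of them affects the limiting landscape. Let $m_\pm$ be the magnetizations per spin of the two halves of the pattern block, so that $q=(m_+-m_-)/2$. At temperature $A$, the free energy landscape divided by $n$ is $\Phi=\Phi_0+sW$, with

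$$
\Phi_0=-s\epsilon g(m)-\sum_{k=1}^4\big[(B+s\alpha_k)m_k+A\,I(m_k)\big]-\frac12\sum_\pm\big[Bm_\pm+A\,I(m_\pm)\big].
$$

Here $I(y)$ is the entropy of an Ising spin with mean $y$. The function $\Phi_0$ is jointly continuous in $(s,\lambda)\in[0,1]^2$ and the six magnetizations.

Let $\mathcal M_{\rm th}$ be the set of values of $m$ at those global minima of $\Phi_0$ that have $q=1/2$, as $(s,\lambda)$ ranges over the square. This set is compact. We claim that it is disjoint from $\mathcal M_{\rm qu}$.

At $q=1/2$ the function $g$ does not depend on the meters. At a point of $\mathcal M_{\rm th}$, therefore, either $A=0$ and $m_3=1$, or

$$
\operatorname{artanh}m_k=(B+s\alpha_k)/A,
$$

which is affine in $\alpha_k$. A point of $\mathcal M_{\rm qu}$ with $q=1/2$ must come from Sec. III B, with parameters $s'\ge3/4$, $A'>0$ and $B'\ge0$. It has $m_3<1$ and

$$
\operatorname{artanh}m_k=\operatorname{arsinh}\big[(B'+s'\alpha_k)/A'\big],
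$$

which is strictly concave in $\alpha_k$. The $\alpha_k$ take three distinct values, so the claim follows. In other words, three meters can tell quantum fluctuations from thermal ones.

Choose a smooth function $W_1(m)\in[0,1]$ that vanishes near $\mathcal M_{\rm qu}$ and equals $1$ on $\mathcal M_{\rm th}$. Choose a smooth bump $W_2(q)\in[0,1]$ with $W_2(1/2)=1$, supported in $|q-1/2|\le\epsilon_1<1/4$. Set $W=W_1W_2$. This is a wall of fixed thickness, with an opening through which the quantum ground state passes.

On the slice $q=1/2$,

$$
\Phi-\min\Phi_0=(\Phi_0-\min\Phi_0)+sW_1 .
$$

The right side is continuous and independent of $\epsilon_1$. It is also strictly positive. Indeed, if its first term vanishes then $W_1=1$, and $s>0$ because the minimum at $s=0$ has $q=0$. By compactness it is at least some $\epsilon_2>0$, for all $(s,\lambda)$.

On the other hand, multiplying $m_\pm$ by $1-4\epsilon_1$ moves any point of the wall's support out of it. By uniform continuity, $\min\Phi<\min\Phi_0+\epsilon_2$ for all $(s,\lambda)$ once $\epsilon_1$ is a small enough constant. With this choice, no global minimum of $\Phi$ ever has $q=1/2$.

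The global minimum has $q=0$ at $s=0$ and $q=1$ at $s=1$. Along a continuous path, consider the points having a global minimum with $q\le1/2$, and those having one with $q\ge1/2$. These are two nonempty closed sets that cover the path, so they intersect. At the intersection, two global minima on opposite sides of the wall coexist, and the equilibrium value of $q$ cannot pass from one side to the other continuously. This proves part (c).

### B. Query complexity

Call a configuration *revealing* if $|q|>q_0$ or $z(w)=z^*$. At any other configuration $\zeta=1$, $W=\chi=0$ and $\rho(q)=q$, so $V_{\rm hide}$ cancels $-\epsilon ng$ exactly. There $H_0$ equals

$$
H_\varnothing=-n\sum_k\alpha_km_k-\sum_{j\in\text{work, spectators}}\sigma_j+\eta(d)\,\Gamma'\sum_{j\in\rm work}\sigma_j+\Gamma\,U_{\tau(d)}(w).
$$

This formula defines $H_\varnothing$ on all configurations. It does not involve $\xi$, and by part (iv) of the Lemma it can be evaluated with the single query $f(z(w))$.

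Moreover, $H_\varnothing\ge H_0(a)$ everywhere. The first two terms are minimized at $a$, where they equal $H_0(a)$. The last two have magnitude $O(M\nu)=o(n)$ and vanish unless $d>0.1$. In that case $m_1<0.9$, which costs at least $\epsilon n/100$. Any configuration of lower energy than $a$ is therefore revealing.

Consider an algorithm that makes $Q$ queries, and count its output as one more. Run it with the same random bits against $H_0$ and against $H_\varnothing$. The two runs make the same queries up to and including the first revealing one. The success probability is thus at most the probability that the run against $H_\varnothing$ makes a revealing query.

That run is independent of $\xi$. By Hoeffding's inequality for sampling without replacement [15], each of its queries has $|q|>q_0$ with probability at most $2e^{-nq_0^2/4}=2e^{-P/4}$.

That run is also an algorithm making $Q+1$ queries to $f$. Let it return the queried string with the lowest value of $f$. It then outputs $z^*$ whenever some query has $z(w)=z^*$. If $Q+1\le\exp(M^{\kappa_0})$, the input of Sec. II A bounds the probability of this event. Altogether,

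$$
\Pr[\text{success}]\le\exp(-M^{\kappa_0})+2(Q+1)e^{-P/4}.
$$

Since $M,P\ge N^c$, part (d) follows for a small enough $\kappa$. This completes the proof of the Theorem. ∎

## V. Conclusion

We have given cost functions on which ARA keeps a constant gap throughout half of the phase diagram, while SRA meets a discontinuous transition on every path. No classical algorithm with $\exp(N^\kappa)$ queries has an appreciable chance of improving on the marked state. A constant gap, bounded local fields and the absence of a sign problem therefore do not together make an anneal classically simulable in the black-box setting.

The two classical failures have different causes. The transition in SRA comes from the wall, which exploits the different responses of a spin to thermal and quantum fluctuations. The query bound holds even without the wall, and comes from terms of size $o(N)$. If $V_{\rm work}$ and $V_{\rm hide}$ are deleted, both limiting phase diagrams stay the same, yet $\xi$ can be read off with $n+1$ queries. Comparing phase diagrams thus cannot by itself rule out a quantum advantage.

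The result has limitations. The cost functions are engineered, and the constants and exponents are far from practical. By the absence of a transition we mean a uniform gap and continuous order parameters, not analyticity, since the cutoffs in $H_0$ are not analytic. Conventional annealing also succeeds on these instances, so the separation is between quantum and classical methods rather than between the two quantum protocols. Finally, the amplification needs a potential that varies on a scale much finer than $\sqrt\nu$ in each block magnetization. We leave open whether constant-gap annealing can have a superpolynomial advantage for few-body cost functions with bounded local fields.

## Appendix A: Fluctuations about a product state

Consider one block of $n$ free spins and an order parameter $y=n^{-1}\sum_j\xi_j\hat\sigma^z_j$ with $\xi_j=\pm1$. Let $c_j$ lower spin $j$ from its excited state to its ground state, and let $\mathcal N=\sum_jc_j^\dagger c_j$. Then

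$$
\hat\sigma_j^z-\langle\hat\sigma_j^z\rangle=u_j(c_j+c_j^\dagger)-2\langle\hat\sigma_j^z\rangle c_j^\dagger c_j,\qquad |u_j|\le1 .
$$

Hence $n(y-\bar y)=T+T^\dagger+D$, where $T=\sum_j\xi_ju_jc_j$ and $D^2\le4\mathcal N^2\le4n\mathcal N$. The Cauchy–Schwarz inequality gives $T^\dagger T\le n\mathcal N$, and $[T,T^\dagger]\le n$. Therefore

$$
n^2(y-\bar y)^2\le4\big(T^\dagger T+TT^\dagger\big)+2D^2\le16n\mathcal N+4n .
$$

Summing over the five blocks gives $n|\delta|^2\le16\mathcal N_{\rm tot}+20$. Since $\Delta_0\mathcal N_{\rm tot}\le H_{\rm ref}-E_{\rm ref}$, Eq. (5) follows.

## Appendix B: Gap amplification

Here we prove the Lemma. Set $\ell=\nu^{2/5}$ and $b_*=\frac1{40}\ln\nu$, so that $e^{-b_*}\le P^{-10}$. All estimates hold for large $P$. The *symmetric sector* consists of the states invariant under permutations within each block.

### 1. One block

Fix a smooth even function $\varphi$ that equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, vanishes on $[2,3]$, is nondecreasing on $[3,4]$, and satisfies $\varphi(y)=y-3$ for $y\ge4$. Let $S$ be the total magnetization of the block, which is an odd integer. For $0\le b\le b_*$, define

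$$
p_\pm(S)=e^{\,b[\varphi(S/\ell)-\varphi((S\pm2)/\ell)]},\qquad v_b(S)=\frac{\nu+S}2(p_--1)+\frac{\nu-S}2(p_+-1).
$$

The operator $k_b=-\sum_j\hat\sigma_j^x+\nu+v_b$ annihilates the state $\psi_0$ whose amplitudes are proportional to $e^{-b\varphi(S/\ell)}$. This state is positive, so it is the ground state by the Perron–Frobenius theorem.

Treat $S$ as a real variable. Then $p_\pm=1+O(b/\ell)$ and

$$
p_\pm'=p_\pm\big[\mp2b\,\varphi''(S/\ell)/\ell^2+O(b/\ell^3)\big],
$$

with $p'_\pm=0$ for $|S|\ge4\ell+2$. In particular, $p_+'+p_-'=O((b+b^2)/\ell^3)$. It follows that

$$
v_b'=\frac\nu2(p_+'+p_-')+\frac{p_--p_+}2+\frac S2(p_-'-p_+')=O(\nu^{-1/5}\ln^2\nu),\qquad \partial_bv_b=O(\nu/\ell). \tag{B1}
$$

### 2. The spectrum of one block

Let $0=e_0<e_1\le e_2\le\cdots$ be the eigenvalues of $k_b$ in the symmetric sector. Let $\pi(S)\propto\binom{\nu}{(\nu+S)/2}e^{-2b\varphi(S/\ell)}$ be the distribution of $S$ in $\psi_0$. For real $F(S)$,

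$$
\mathcal E(F)\equiv\langle F\psi_0|k_b|F\psi_0\rangle=\sum_S\gamma_S\,[F(S+2)-F(S)]^2,
$$

where $\gamma_S=\pi(S)\frac{\nu-S}2p_+(S)=\pi(S+2)\frac{\nu+S+2}2p_-(S+2)$. These weights satisfy

$$
\gamma_{S-2}+\gamma_S\le2\nu\,\pi(S),\qquad \gamma_S\ge\tfrac\nu4\pi(S+2)\ \ (S\ge-1),\qquad \gamma_S\ge\tfrac\nu4\pi(S)\ \ (0<S\le3\ell).
$$

We use the standard Cheeger argument. Take an interval of values of $S$ with a root $S_0$. Suppose that for each edge $(S,S+2)$, the $\pi$-mass on the side away from the root is at most $D\gamma_S/\nu$. If $F(S_0)=0$, telescoping and Cauchy–Schwarz give

$$
\sum\pi F^2\le\frac D\nu\sum_S\gamma_S\big|F(S+2)^2-F(S)^2\big|\le\frac D\nu\,\mathcal E(F)^{1/2}\Big(4\nu\sum\pi F^2\Big)^{1/2}.
$$

The gap of $\mathcal E$ on that interval is therefore at least $\nu/4D^2$.

First take the whole range with root $S_0=1$. By symmetry, we may use $D=4\max_{S\ge1}\Lambda(S)$, where $\Lambda(S)=\pi([S,\nu])/\pi(S)$. For $S\ge1$, the binomial factor at $S+2j$ is at most $e^{-j^2/\nu}$ times its value at $S$. For $y'\ge y\ge0$,

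$$
\varphi(y')-\varphi(y)\ge\max\{-1,\ y'-y-5\}.
$$

Hence $\Lambda\le C\sqrt\nu$ for $b\le1$, and $\Lambda\le Ce^{2b}\ell$ for $b\ge1$. This gives

$$
e_1\ge c\quad(0\le b\le1),\qquad e_1\ge c\,\nu^{1/5}e^{-4b}\ge c\,\nu^{1/10}\quad(1\le b\le b_*). \tag{B2}
$$

From now on let $b=b_*$. Delete the edge $(-1,1)$, which can only lower $\mathcal E$, and root the right half at some $S_0\in[2\ell,3\ell]$. To the right of the root $\varphi$ is nondecreasing, so $\Lambda\le C\ell$ there. For $1\le S'\le S\le S_0$ we have $\pi(S')\le2\pi(S)$, because $\varphi$ is nonincreasing on $[0,3]$ and $\ell^2\ll\nu$. So $D=C\ell$ is valid on each half. The form with the edge deleted has exactly two zero modes, and the min-max principle yields

$$
e_2\ge c\,\nu^{1/5}.
$$

Comparing the barrier with the well $[2\ell,3\ell]$ shows that $\pi(|S|\le\ell)\le Ce^{-2b_*}$. Let $F$ be $S/\ell$ clipped to $[-1,1]$. The state $F\psi_0$ is orthogonal to $\psi_0$, has squared norm $1-O(e^{-2b_*})$, and has $\mathcal E(F)\le C\nu^{1/5}e^{-2b_*}$. This bounds $e_1$ from above. With Eq. (B2), the tunneling amplitude $t=e_1/2$ satisfies

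$$
cP^{40}\le t\le C\nu^{1/5},\qquad t\le CP^{-20}e_2 . \tag{B3}
$$

The weight of $F\psi_0$ on levels $e_2$ and higher is at most $\mathcal E(F)/e_2\le CP^{-20}$. With a suitable sign, the first excited state is thus $\psi_1=F\psi_0+O(P^{-10})$ in norm. Consequently $(\psi_0\pm\psi_1)/\sqrt2$ is within $CP^{-10}$ of $\phi_\pm$, the normalized restriction of $\psi_0$ to $\pm S\ge\ell$.

### 3. Coupling the blocks

Let $S_1,\dots,S_M$ be the block magnetizations, and put $\omega(w)=\min\{1,|S_1|/\ell,\dots,|S_M|/\ell\}$. Define

$$
\tilde f(w)=\omega(w)f(z(w)),\qquad \chi(w)=\omega(w)\,\mathbf 1[z(w)=z^*],
$$

$$
U_\tau=\begin{cases}\sum_iv_{2\tau b_*}(S_i), & \tau\le1/2,\\[2pt] \sum_iv_{b_*}(S_i)+t\beta\tilde f,\quad\beta=(2\tau-1)P^5, & \tau\ge1/2.\end{cases}
$$

Part (iv) is immediate. A flip that changes $z(w)$ has $\omega=1/\ell$ both before and after it. Any flip therefore changes $\chi$ by at most $2/\ell$, and $t\beta\tilde f$ by at most $2tP^6/\ell\le CP^6\nu^{-1/5}$. Together with Eqs. (B1) and (B3), this proves part (i).

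For $\tau\le1/2$ the blocks are independent, and Eq. (B2) bounds the gap in the symmetric sector.

For $\tau\ge1/2$, define two isometries from $M$ qubits into the symmetric sector. In each block, $J$ sends the two basis states to $(\psi_0\pm\psi_1)/\sqrt2$, and $J_0$ sends them to $\phi_\pm$. Then $\|J-J_0\|\le CMP^{-10}\le CP^{-9}$, and exactly

$$
\sum_ik_{b_*}^{(i)}J=tJ\Big(M-\sum_i\hat\sigma_i^x\Big),\qquad \tilde fJ_0=J_0f .
$$

Write $\tilde K=K_\tau+M\nu=\sum_ik^{(i)}_{b_*}+t\beta\tilde f$ and $H_\beta=M-\sum_i\hat\sigma^x_i+\beta f$. Since $\beta|f|\le P^6$,

$$
\|\tilde KJ-tJH_\beta\|\le CtP^{-3}.
$$

In the symmetric sector, $\tilde K$ is thus within $CtP^{-3}$ of a block-diagonal operator. Its first block is $tJH_\beta J^\dagger$, on the range of $J$. Its second block is the compression of $\tilde K$ to the orthogonal complement, which is at least $e_2-tP^6$. By Eq. (B3), this exceeds $t\|H_\beta\|+t$.

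Up to a constant, $H_\beta$ is $1+\beta$ times the annealing Hamiltonian of $f$ at $u=\beta/(1+\beta)$. Its gap is therefore at least $1/P$. By Weyl's inequality, the gap of $K_\tau$ in the symmetric sector is at least $t/2P\ge cP^{39}$. By the Davis–Kahan theorem [16], its ground state $\Psi$ is within $CP^{-2}$ of $J\phi$, and hence of $J_0\phi$, where $\phi$ is the ground state of $H_\beta$ with a suitable sign.

### 4. The other sectors

Take an eigenvector of $K_\tau$ with energy $E$ that is orthogonal to the symmetric sector. Some transposition of two spins in one block does not fix it. Antisymmetrizing in that pair gives an eigenvector of the same energy in which the pair is a singlet.

Replace the singlet by the state with both spins polarized along the transverse field. The transverse-field energy falls by $2$. The expectation of $U_\tau$ rises by at most $1/2$, because $U_\tau$ is symmetric in the pair, the pair is now aligned with probability $1/2$, and one flip costs at most $1$. Hence $E_\tau\le E-3/2$. With the bounds in the symmetric sector, this proves part (ii).

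### 5. Readout

Let $\tau=1$, so that $\beta=P^5$. The trial state $z^*$ and the inequality $M-\sum_i\hat\sigma^x_i\ge0$ give $\beta\langle\phi|f-\min f|\phi\rangle\le M$. Since $f-\min f\ge1/P$ away from $z^*$, the weight of $\phi$ outside $z^*$ is at most $P^{-3}$. Using $\chi J_0=J_0|z^*\rangle\langle z^*|$, we obtain $\langle\Psi|1-\chi|\Psi\rangle\le CP^{-3}$.

Split any symmetric state into its components along $\Psi$ and orthogonal to it. Because $0\le1-\chi\le1$, this gives

$$
1-\chi\le2\langle\Psi|1-\chi|\Psi\rangle+2\big(1-|\Psi\rangle\langle\Psi|\big)\le CP^{-3}(K_1-E_1+1)
$$

in the symmetric sector. On the full Hilbert space, the operator $CP^{-3}(K_1-E_1+1)-(1-\chi)$ is irreducible, has nonpositive off-diagonal entries, and commutes with permutations within blocks. By the Perron–Frobenius theorem its lowest eigenvector is symmetric. The operator is therefore nonnegative everywhere, which proves part (iii). ∎

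## References

[1] T. Albash and D. A. Lidar, Adiabatic quantum computation, Rev. Mod. Phys. **90**, 015002 (2018).

[2] A. Perdomo-Ortiz, S. E. Venegas-Andraca, and A. Aspuru-Guzik, A study of heuristic guesses for adiabatic quantum computation, Quantum Inf. Process. **10**, 33 (2011).

[3] M. Ohkuwa, H. Nishimori, and D. A. Lidar, Reverse annealing for the fully connected $p$-spin model, Phys. Rev. A **98**, 022314 (2018).

[4] C. L. Baldwin, Simulated outperforms quantum reverse annealing in mean-field models, arXiv:2511.00150 (2025).

[5] T. J. Osborne, Simulating adiabatic evolution of gapped spin systems, Phys. Rev. A **75**, 032321 (2007).

[6] E. Farhi, J. Goldstone, and S. Gutmann, Quantum adiabatic evolution algorithms versus simulated annealing, arXiv:quant-ph/0201031 (2002).

[7] E. Crosson and A. W. Harrow, Simulated quantum annealing can be exponentially faster than classical simulated annealing, in *Proc. FOCS* (2016).

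[8] M. B. Hastings, The power of adiabatic quantum computation with no sign problem, Quantum **5**, 597 (2021).

[9] A. Gilyén, M. B. Hastings, and U. Vazirani, (Sub)exponential advantage of adiabatic quantum computation with no sign problem, in *Proc. STOC* (2021).

[10] J. Leng, K. Wu, X. Wu, and Y. Zheng, (Sub)exponential quantum speedup for optimization, arXiv:2504.14841 (2025).

[11] Y. Zheng, Vanilla adiabatic quantum optimization can have subexponential advantage, arXiv:2611.24035 (2026).

[12] S. Jansen, M.-B. Ruskai, and R. Seiler, Bounds for the adiabatic approximation with applications to quantum computation, J. Math. Phys. **48**, 102111 (2007).

[13] Y. Zheng, J. Leng, Y. Liu, and X. Wu, On the computational complexity of Schrödinger operators, arXiv:2411.05120 (2024).

[14] U. Feige, V. S. Mirrokni, and J. Vondrák, Maximizing non-monotone submodular functions, SIAM J. Comput. **40**, 1133 (2011).

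[15] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

[16] C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. **7**, 1 (1970).
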